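# Piecewise Constant Prediction with Frozen Universal Codes: The Exception Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—A universal code for i.i.d. sources can be made piecewise constant by holding, for $T$ symbols, the prediction it makes at the start of each block. This is known to preserve asymptotically optimal average redundancy for almost every source. The extent to which it can fail is determined here, for horizon-independent codes over $d+1$ symbols and fixed $T\ge 2$. For $1<\alpha\le T$, the redundancy can be multiplied by at least $\alpha$, in the limit superior, throughout a given set of sources if and only if that set has Hausdorff dimension at most $d(T-\alpha)/(T-1)$. For the limit inferior, the same holds with packing dimension. Before freezing, the codes constructed lose at most $\epsilon$ nats to the Krichevskii-Trofimov code on every sequence. For codes with this property, a logarithmic growth of the block length is shown to be the exact limit of the almost-everywhere guarantee.**

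## I. Introduction

Suppose that a sequence $x^n$ over $\{0,1,\ldots,d\}$, drawn i.i.d. from an unknown distribution $p$, is compressed with a sequential probability assignment. The Krichevskii-Trofimov (KT) assignment [2] has average redundancy $(d/2)\log n+O(1)$, and by Rissanen's bound [3] the main term can be improved only on a null set of sources. Suppose further that updating the assignment is expensive. A simple remedy is to *freeze* it, computing a prediction once every $T$ symbols and using it for the whole block. If all we know about the original code is that it is optimal, what can be said about the frozen one?

This question was raised, for binary sequences, by Ordentlich, Weinberger, and Wu [1]. They showed that piecewise constant prediction multiplies the main term of the worst case redundancy by $T$, whereas freezing an optimal code preserves the main term of the average redundancy for almost every $p$ [1, Theorem 3]. They also gave an example, with $T=2$, in which the two deterministic sources are exceptions, and stated that the KT code has none. These results leave open whether a nondegenerate source can be an exception, how large the exception set can be, and whether it disappears under a stronger optimality assumption.

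To our knowledge, these questions have not been addressed since. They do not arise for delayed prediction [4], where the average cost is bounded for every source. Work on online learning with few updates [5]–[7] designs algorithms for the constraint, rather than imposing the constraint on a given code.

The relevant phenomenon turns out to be *superefficiency*, the ability of a code to beat Rissanen's bound at some sources. It was studied by Barron and Hengartner [8] and, in algorithmic terms, by Takahashi [9], Vovk [10], and Dębowski [11]. In particular, [9] relates redundancy to Hausdorff dimension. Our Lemma 3 is a variant of this relation and of the gambling characterizations of dimension in [12], [13], and we claim no novelty for its idea.

In Section II we show that freezing penalties and superefficiency are essentially the same thing. If some code saves $\gamma$ nats over KT at a source, then another code, never more than $\epsilon$ nats longer than KT on any sequence, loses about $(T-1)\gamma$ nats at that source when frozen. This construction is the main contribution. The converse is a form of the averaging argument of [1].

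In Section III we use this equivalence to determine how large a penalty can be forced on any given set of sources. In the binary case, a single code that is within $\epsilon$ of KT acquires, when frozen, average redundancy $(T/2+o(1))\log n$ at *every rational* $p$. Thus the full penalty of the worst case game appears for a fair coin. The exception set of this code is residual and has Hausdorff dimension one. If the code may depend on the horizon, every binary source can be an exception. On the positive side, we reduce the $o(\log n)$ term of [1] to $O(1)$ almost everywhere for codes with bounded excess over KT, and we show that optimal binary Bayes mixtures have no exceptions.

In Section IV the block length is allowed to grow. Under the hypothesis of [1], no growth can be tolerated. For codes with uniformly bounded excess over KT, the almost-everywhere guarantee holds precisely when the block starting at time $t$ has length $O(\log t)$.

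Throughout, logarithms are natural, $y^+=\max(y,0)$, and $\Delta$ is the simplex of distributions on $\{0,\ldots,d\}$, $d\ge1$. A *strategy* $q$ is a sequence of strictly positive conditional distributions $q_t=q_t(\cdot|x^t)$ for $x_{t+1}$, $t\ge0$. It does not depend on the horizon. Its risk at step $t$ and its average redundancy are

$$r_t(q,p)=E_pD(p\|q_t(\cdot|X^t)),\qquad R_n(q,p)=D(p^{\otimes n}\|q)=\sum_{t<n}r_t(q,p).$$

In particular, $R_n$ is nondecreasing in $n$. The frozen strategy $q^{(T)}$ uses $q_{iT}(\cdot|x^{iT})$ at steps $iT,\ldots,iT+T-1$. Hence $r_t(q^{(T)},p)=r_{T\lfloor t/T\rfloor}(q,p)$ and $R_n(q^{(T)},p)\le TR_n(q,p)$.

The KT strategy is $\kappa_t(a|x^t)=(N_a+\frac12)/(t+\frac{d+1}2)$, where $N_a$ counts the occurrences of $a$ in $x^t$. It is the Bayes mixture for the Dirichlet$(\frac12,\ldots,\frac12)$ prior $J$, whose null sets are the Lebesgue null sets of $\Delta$. The *excess* of $q$ is

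$$\Lambda_n(q,p)=R_n(q,p)-R_n(\kappa,p).$$

We call $q$ *optimal* if $R_n(q,p)\le(d/2+o(1))\log n$ for each $p$. We call it *$\epsilon$-close* if

$$q(x^n)\ge e^{-\epsilon}\kappa(x^n)\quad\text{for all } n \text{ and } x^n.$$

An $\epsilon$-close strategy is optimal uniformly in $p$, and is within a constant of minimax even for individual sequences.

## II. Piecewise constant compression and superefficiency

In this section and the next, $T\ge2$ is fixed.

**Theorem 1.** *(a) For every strategy $q$ there is a strategy $Q$ such that, for all $p$ and all multiples $n$ of $T$,*

$$\Lambda_n(q^{(T)},p)\le T\Lambda_n(q,p)-(T-1)\Lambda_n(Q,p)+T^2\log(d+1).$$

*(b) For every strategy $Q$ and every $\epsilon>0$ there is an $\epsilon$-close strategy $q$ such that, for all $p$ and $n$, with $\gamma=(-\Lambda_n(Q,p))^+$,*

$$\Lambda_n(q^{(T)},p)\ge(T-1)\gamma-3T\log(2+\gamma)-C.$$

*Moreover, $\Lambda_n(q,p)\ge-\log\log(n+2)-C$. The constant $C$ depends only on $d$, $T$, and $\epsilon$.*

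By the last assertion, the strategy in (b) has redundancy $(d/2)\log n+O(\log\log n)$ at every source. Its main term therefore gives no indication of where freezing will fail. The proof uses two lemmas.

**Lemma 1.** *Uniformly in $p\in\Delta$ and $n,t\ge1$,*

$$R_n(\kappa,p)=\tfrac d2\log n+O(1),\tag{1}$$

$$r_t(\kappa,p)\le E_p\chi^2(p\|\kappa_t)=O(1/t),\tag{2}$$

$$r_t(\kappa,p)-r_{t+1}(\kappa,p)=O(1/t^2).\tag{3}$$

*Consequently, $\Lambda_n(\kappa^{(T)},p)=O(1)$, uniformly in $p$ and $n$.*

For $d=1$, the last conclusion is [1, Proposition 1], whose proof is only outlined there.

*Proof:* Let $\hat p$ be the empirical distribution of $x^n$. Stirling's formula gives $\log[\hat p^{\otimes n}(x^n)/\kappa(x^n)]=\frac d2\log n+O(1)$ uniformly in $x^n$. Since $0\le nE_pD(\hat p\|p)\le nE_p\chi^2(\hat p\|p)\le d$, (1) follows.

For the binomial counts $N_a$ at time $t$,

$$E_p\frac{p_a}{N_a+1}\le\frac1{t+1},\qquad E_p\frac{p_a^2}{(N_a+1)(N_a+2)}\le\frac1{(t+1)(t+2)}.\tag{4}$$

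Let $\lambda_a=(N_a+1)/(t+d+1)$. The first bound in (4) gives $E_p\chi^2(p\|\lambda)\le d/(t+1)$. We also have $\kappa_t(a)\ge\lambda_a/2$, $|\kappa_t(a)-\lambda_a|=O(1/t)$, and $\lambda_a\ge1/(t+d+1)$. Thus $\chi^2(p\|\kappa_t)\le4\chi^2(p\|\lambda)+O(1/t)$, which proves (2).

Finally, with $s=t+(d+1)/2$, the bounds $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$ yield

$$\begin{aligned}r_t(\kappa,p)-r_{t+1}(\kappa,p)&=E_p\sum_ap_a^2\log\Big(1+\frac1{N_a+1/2}\Big)-\log\Big(1+\frac1s\Big)\\&=\frac{E_p\chi^2(p\|\kappa_t)}s+O\Big(\frac1{s^2}+\sum_aE_p\frac{p_a^2}{(N_a+1/2)^2}\Big).\end{aligned}$$

Now (3) follows from (2) and (4), and summing (3) gives the last claim. □

The next lemma is the familiar device of averaging predictors (see, e.g., [14]). For nonempty $A\subseteq\{0,\ldots,T-1\}$, let $q^A$ be the piecewise constant strategy that is uniform in block $0$ and uses $|A|^{-1}\sum_{j\in A}q_{(i-1)T+j}$ throughout block $i\ge1$.

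**Lemma 2.** *For all $p$ and all multiples $n$ of $T$,*

$$R_n(q^A,p)\le T\log(d+1)+\frac T{|A|}\sum_{t<n,\ t\bmod T\in A}r_t(q,p).$$

*Proof:* Each step of block $0$ has risk at most $\log(d+1)$. By convexity of $D(p\|\cdot)$, each step of block $i\ge1$ has risk at most $|A|^{-1}\sum_{j\in A}r_{(i-1)T+j}(q,p)$. □

*Proof of Theorem 1:* For (a), take $Q=q^A$ with $A=\{1,\ldots,T-1\}$, and combine Lemma 2 with the identity

$$TR_n(q,p)=R_n(q^{(T)},p)+T\sum_{t<n,\ T\nmid t}r_t(q,p).$$

For (b), we describe a gambler who starts with capital $Y_0=\epsilon$ and bets at odds that are fair under $\kappa$. The gambler earns money at the steps that freezing discards, and deliberately loses it at the steps that freezing repeats.

*Construction.* Let $\bar Q=Q^{\{0,\ldots,T-1\}}$. For $k\ge1$, let $n_k=2^kT$ and $m_k=n_k+2kT$. The intervals $[n_k,m_k)$, called *windows*, are disjoint, and window $k$ consists of $2k$ blocks. Step $t$ takes $Y_t$ to $Y_{t+1}$ according to the following rules, which use thresholds $B_k$ with $B_1=1$.

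1. Outside the windows, $Y_{t+1}=Y_t$ if $T\mid t$. Otherwise $t$ is an *earning step*, and $Y_{t+1}=Y_t\,\bar Q_t(x_{t+1}|x^t)/\kappa_t(x_{t+1}|x^t)$.

2. At time $n_k$, the gambler sets aside $\min(Y_{n_k},B_k)$. The surplus is staked on the event $F_k$ that the first symbols of the $2k$ blocks of the window read $0101\cdots01$. That is, at the first step $t$ of each such block, the current surplus is multiplied by $1/\kappa_t(a|x^t)$ if the prescribed symbol $a$ occurs, and by $0$ otherwise. The capital does not change at the other steps of the window.

3. At time $m_k$, the threshold becomes $B_{k+1}=B_k+(1-Y_{m_k}/Y_{n_k})^+$.

The capital is a positive martingale under $\kappa$. Therefore

$$q(x^t)=\kappa(x^t)\,\frac{1+Y_t}{1+\epsilon}\tag{5}$$

defines an $\epsilon$-close strategy.

*Reduction to the losses in the windows.* All expectations below are under $p$, and all $O(1)$ terms depend only on $d,T,\epsilon$. The claims are trivial for $n<m_1$. Otherwise, let $K$ be the largest index with $m_K\le n$, and put $m=m_K$. Then $m\le n<2m$, so $R_m(\kappa,p)=R_n(\kappa,p)+O(1)$. Define

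$$v_k=\log\frac{1+Y_{n_k}}{1+Y_{m_k}},\qquad w_k=\log\frac{Y_{n_k}}{Y_{m_k}},\qquad V=\sum_{k\le K}v_k,\qquad W=\sum_{k\le K}w_k,$$

and let $\beta=EB_{K+1}\in[1,K+1]$.

By (5), $r_t(q,p)-r_t(\kappa,p)=E\log[(1+Y_t)/(1+Y_{t+1})]$. Summed over the multiples of $T$ below $m$, these differences telescope to $EV$. By Lemma 1 and the monotonicity of $R_n$,

$$\Lambda_n(q^{(T)},p)\ge T\,EV-O(1).\tag{6}$$

We next compare $V$ with $W$. If $w_k\le0$, then $v_k\ge w_k$. If $w_k>0$, the surplus was lost, so $Y_{m_k}=B_k$ and

$$w_k-v_k=\log\frac{1+1/Y_{m_k}}{1+1/Y_{n_k}}\le\frac1{Y_{m_k}}-\frac1{Y_{n_k}}=\frac{B_{k+1}-B_k}{B_k}\le2\log\frac{B_{k+1}}{B_k}.$$

The last step uses $y\le2\log(1+y)$ on $[0,1]$. Summing over $k$ and applying Jensen's inequality,

$$EV\ge EW-2\log\beta.\tag{7}$$

*Two lower bounds on $EW$.* For every source, $P(F_k)=(p_0p_1)^k\le4^{-k}$. We can have $w_k<0$ only on $F_k$, and since $\kappa_t(a|x^t)\ge1/(2t+d+1)$, we always have $-w_k\le2k\log(2m_k+d+1)$. Hence $\sum_kE(-w_k)^+=O(1)$. Since $B_{k+1}-B_k=(1-e^{-w_k})^+\le w_k^+$, it follows that

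$$EW\ge\beta-O(1).\tag{8}$$

Off $F_K$ we have $Y_m\le B_K$. On $F_K$ we use $Y_m\le\epsilon/\kappa(x^m)\le\epsilon(2m+d+1)^m$. As $4^{-K}m\log(2m+d+1)=O(1)$, Jensen's inequality gives

$$E(\log Y_m)^+\le\log\beta+O(1).\tag{9}$$

Let $Z$ be the sum of $\log(Y_{t+1}/Y_t)$ over the earning steps $t<m$, so that

$$W=\log\epsilon+Z-\log Y_m.$$

The expectation of $Z$ is the sum of $r_t(\kappa,p)-r_t(\bar Q,p)$ over these steps. By (2), the total risk of $\kappa$ in all windows is $O(1)$. By Lemma 1, its risk over the earning steps is therefore $\frac{T-1}TR_m(\kappa,p)+O(1)$. The risk of $\bar Q$ is constant on blocks, so by Lemma 2 its sum over the earning steps is at most $\frac{T-1}TR_n(Q,p)+O(1)$. Thus

$$EZ\ge-\tfrac{T-1}T\Lambda_n(Q,p)-O(1).$$

With $G=\frac{T-1}T\gamma$, we obtain

$$EW\ge G-\log\beta-O(1).\tag{10}$$

Indeed, this follows from (9) if $\gamma>0$, and from (8) if $\gamma=0$.

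*Conclusion.* If $\beta\le2+G$, then (7) and (10) give $EV\ge G-3\log(2+G)-O(1)$. If $\beta>2+G$, the same bound follows from (7) and (8), because $y-2\log y$ increases for $y\ge2$. Substitution in (6) proves the main inequality.

Finally, (5) and (9) give $\Lambda_m(q,p)\ge-\log(K+1)-O(1)$. Since $K\le\log_2n$, the last assertion follows from the monotonicity of $R_n$. □

## III. Piecewise constant compression: The exception set

For a strategy $q$, define the upper and lower *penalty factors*

$$\overline\rho(p)=\limsup_{n\to\infty}\frac{R_n(q^{(T)},p)}{(d/2)\log n},\qquad\underline\rho(p)=\liminf_{n\to\infty}\frac{R_n(q^{(T)},p)}{(d/2)\log n}.$$

Both are at most $T$ if $q$ is optimal. The *exception set* of $q$ is $\{p:\overline\rho(p)>1\}$. We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and set

$$\sigma(\alpha)=d\,\frac{T-\alpha}{T-1},\qquad1\le\alpha\le T.$$

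**Theorem 2.** *Let $f,g:\Delta\to[1,T]$ be arbitrary functions, and let $\epsilon>0$. The following are equivalent.*

*(i) Some optimal strategy has $\overline\rho\ge f$ and $\underline\rho\ge g$ on $\Delta$.*

*(ii) Some $\epsilon$-close strategy has $\overline\rho\ge f$ and $\underline\rho\ge g$ on $\Delta$.*

*(iii) For all $\alpha\in[1,T]$, $\dim_H\{f\ge\alpha\}\le\sigma(\alpha)$ and $\dim_P\{g\ge\alpha\}\le\sigma(\alpha)$.*

*In particular, a set is contained in the exception set of an optimal strategy if and only if it is a countable union of sets of Hausdorff dimension less than $d$.*

Strengthening optimality to $\epsilon$-closeness thus rules out none of these penalties. In the following two corollaries $d=1$, and we identify $\Delta$ with $[0,1]$.

**Corollary 1.** *For every $\epsilon>0$ there is an $\epsilon$-close binary strategy $q$ such that*

$$R_n(q^{(T)},p)=(T/2+o(1))\log n\quad\text{for every rational }p,$$

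*$\overline\rho=T$ on a residual set, and*

$$\dim_H\{p:\overline\rho(p)=\alpha\}=\frac{T-\alpha}{T-1}\quad\text{for every }\alpha\in[1,T].$$

*Its exception set has Hausdorff dimension one.*

**Corollary 2.** *For every $\epsilon>0$ there are $\epsilon$-close binary strategies $q^{[n]}$, one for each horizon $n$, such that*

$$\limsup_{n\to\infty}\frac{R_n((q^{[n]})^{(T)},p)}{(1/2)\log n}=T\quad\text{for every }p\in[0,1].$$

Corollary 2 shows that horizon independence is essential to the almost-everywhere conclusion of [1, Theorem 3].

That theorem assumes optimality uniformly in $p$, whereas the example accompanying it in [1] is optimal only for each fixed $p$. Indeed, after $t-1$ zeros the example assigns to the symbol $1$ probability $u=1/(t+1)$ for odd $t$, and $u=1/(t+1)^2$ for even $t$. Take $p=1/n$, and sum the bound $D(p\|u)\ge p\log(p/u)-p+u$ over these histories, with weights $(1-1/n)^{t-1}$. The resulting redundancy is at least $(1-\frac1{2e})\log n-O(1)$. Corollary 1 thus appears to give the first exceptions under the uniform hypothesis.

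To prove Theorem 2, let $\underline s_Q(p)$ and $\overline s_Q(p)$ denote the limits inferior and superior of $2R_n(Q,p)/\log n$. We use the fact that $\dim_PE$ is the infimum, over countable covers of $E$, of the supremum of the upper box dimensions of the covering sets [15].

**Lemma 3.** *(a) For every strategy $Q$ and every $s\ge0$, $\dim_H\{\underline s_Q\le s\}\le s$ and $\dim_P\{\overline s_Q\le s\}\le s$.*

*(b) Let $u_1,u_2:\Delta\to[0,d]$ satisfy $\dim_H\{u_1\le s\}\le s$ and $\dim_P\{u_2\le s\}\le s$ for all $s\in[0,d]$. Then some strategy $Q$ has $\underline s_Q\le u_1$ and $\overline s_Q\le u_2$ on $\Delta$.*

*Proof:* (a) Let $F$ be an $n^{-1/2}$-separated subset of $\{p:R_n(Q,p)\le a\}$ in the Euclidean norm. Draw a source $P$ uniformly from $F$, and draw $X^n$ from it. Then $I(P;X^n)\le a$.

By separation, $\sum_{p\in F}e^{-n\|p-y\|^2}\le c_d$ for every $y$, with $c_d$ depending only on $d$. We bound the conditional entropy using the distribution on $F$ proportional to $e^{-n\|p-\hat p\|^2}$, where $\hat p$ is the empirical distribution. This gives

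$$H(P|X^n)\le\log c_d+nE\|P-\hat p\|^2\le\log c_d+1.$$

Hence $|F|\le c_de^{a+1}$.

Fix $s'>s$. Taking a maximal separated subset, we see that

$$A_j=\{p:R_{4^j}(Q,p)\le js'\log2\}$$

is covered by $O(2^{js'})$ balls of radius $2^{-j}$. By the monotonicity of $R_n$, a point with $\underline s_Q\le s$ lies in infinitely many $A_j$, and a point with $\overline s_Q\le s$ lies in all but finitely many.

For $s''>s'$, the series $\sum_j2^{j(s'-s'')}$ converges, so the first set has zero $s''$-dimensional Hausdorff measure. The second set is covered by the sets $\bigcap_{j\ge j_0}A_j$, each of upper box dimension at most $s'$. Letting $s'\downarrow s$ proves (a).

(b) A countable mixture of i.i.d. distributions that gives weight $\pi(\theta)$ to $\theta$ has redundancy at most

$$-\log\pi(\theta)+nD(p\|\theta).\tag{11}$$

If $\theta$ has the same support as $p$ and is close enough to it, then $D(p\|\theta)\le\chi^2(p\|\theta)\le c(p)\|p-\theta\|^2$. Fix rationals $s<s'$ with $s\in[0,d]$, and let $\Phi$ be the set of distributions with a given support. Constants below may depend on $p$.

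The set $E=\Phi\cap\{u_1\le s\}$ has zero $s'$-dimensional Hausdorff measure. For each $j\ge1$, cover it by balls with centers $\theta_i\in E$ and radii $\delta_i>0$ such that $\sum_i\delta_i^{s'}\le2^{-j}$. Mix all the centers, over all $j$, with weights proportional to $\delta_i^{s'}$. Each $p\in E$ lies in balls of arbitrarily small radius $\delta_i$. At the horizons $n=\lceil\delta_i^{-2}\rceil$, the bound (11) is at most $\frac{s'}2\log n+O(1)$.

The set $\Phi\cap\{u_2\le s\}$ is a countable union of subsets of upper box dimension less than $s'$. Each subset contains, for every $j\ge1$, a $2^{-j}$-net with $O(2^{js'})$ points. Mix the points of these nets with weights proportional to $j^{-2}2^{-js'}$. For $p$ in the subset and $4^{j-1}<n\le4^j$, with $j$ large, (11) is at most $\frac{s'}2\log n+O(\log\log n)$.

Let $Q$ mix $\kappa$ and the countably many mixtures so obtained, with positive weights. Its redundancy exceeds that of any component by at most a constant, which proves (b). □

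*Proof of Theorem 2:* Clearly (ii) implies (i). Assume (i), and take $Q$ from Theorem 1(a). By monotonicity, the limits involved can be computed along multiples of $T$, so

$$\overline\rho\le T-\frac{T-1}d\,\underline s_Q,\qquad\underline\rho\le T-\frac{T-1}d\,\overline s_Q.\tag{12}$$

Thus $\{f\ge\alpha\}\subseteq\{\underline s_Q\le\sigma(\alpha)\}$ and $\{g\ge\alpha\}\subseteq\{\overline s_Q\le\sigma(\alpha)\}$. Lemma 3(a) gives (iii).

Now assume (iii). Apply Lemma 3(b) with $u_1=\sigma\circ f$ and $u_2=\sigma\circ g$, and apply Theorem 1(b) to the resulting $Q$. Since $\gamma\le R_n(\kappa,p)=O(\log n)$,

$$R_n(q^{(T)},p)\ge TR_n(\kappa,p)-(T-1)R_n(Q,p)-O(\log\log n).$$

Both inequalities in (12) therefore hold in reverse, and (ii) follows.

For the last assertion, an exception set is the union of the sets $\{\overline\rho\ge1+1/j\}$, each of dimension less than $d$. Conversely, let $E$ be the union of disjoint sets $E_j$ with $\dim_HE_j<d$. Put $f=\sigma^{-1}(\dim_HE_j)>1$ on $E_j$, $f=1$ elsewhere, and $g=1$. Condition (iii) holds by the countable stability of dimension. □

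*Proof of Corollary 1:* Let $\mathcal W_\tau$ be the set of $p\in[0,1]$ for which $|p-a/b|<b^{-\tau}$ holds for infinitely many integer pairs $(a,b)$ with $b\ge1$. Jarník's theorem [16] states that, for $\tau>2$, this set has Hausdorff dimension $2/\tau$ and infinite $(2/\tau)$-dimensional Hausdorff measure.

Let $\tau(p)=\sup\{\tau:p\in\mathcal W_\tau\}\in[2,\infty]$. It is infinite on the rationals and on the Liouville numbers, which form a residual set. Take

$$f(p)=T-\frac{2(T-1)}{\tau(p)},$$

and let $g=T$ on the rationals and $g=1$ elsewhere. Condition (iii) holds, so Theorem 2 provides a strategy satisfying the first two claims.

For $1<\alpha<T$, the set $\{\overline\rho\ge\alpha\}$ contains $\mathcal W_{2/\sigma(\alpha)}$ and so has infinite $\sigma(\alpha)$-dimensional measure. By Theorem 2, its dimension is at most $\sigma(\alpha)$, while $\{\overline\rho>\alpha\}$ is a countable union of sets of smaller dimension. Hence $\{\overline\rho=\alpha\}$ has dimension exactly $\sigma(\alpha)$. The same upper bounds show that $\{\overline\rho=T\}$ has dimension zero and that $\{\overline\rho=1\}$ has full Lebesgue measure. Letting $\alpha\downarrow1$ gives the last claim. □

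*Proof of Corollary 2:* As $n$ runs through $[4^j,4^{j+1})$, let $\theta_n$ visit all the points $i2^{-j}$, $0\le i\le2^j$. Let $Q^{[n]}$ be the equal mixture of $\kappa$ and the i.i.d. distribution with parameter $\theta_n$. By (11), for every $p$, the redundancy $R_n(Q^{[n]},p)$ is bounded along a subsequence. Apply Theorem 1(b) to each $Q^{[n]}$, recalling that $C$ does not depend on $Q$. The matching upper bound follows from $R_n(q^{(T)},p)\le TR_n(q,p)$. □

By Theorem 2, not every null set can carry a penalty of order $\log n$. If we ask instead where the penalty is *unbounded*, null sets are exactly the right notion.

**Theorem 3.** *(a) If $\sup_n\Lambda_n(q,p)<\infty$ for almost every $p$, then $R_n(q^{(T)},p)=(d/2)\log n+O(1)$ for almost every $p$, with a constant that may depend on $p$.*

*(b) For every Lebesgue null set $E\subset\Delta$ and every $\epsilon>0$, some $\epsilon$-close strategy has $\Lambda_n(q^{(T)},p)\to\infty$ for all $p\in E$.*

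*Proof:* (a) We use a standard martingale argument (compare [11]). For any strategy $Q$, let $M=\sup_{n\ge0}Q(X^n)/\kappa(X^n)\ge1$. Under $\kappa$, the maximal inequality gives $P(M\ge y)\le1/y$, so $\int E_p\log M\,dJ(p)\le1$. Therefore

$$\inf_n\Lambda_n(Q,p)\ge-E_p\log M>-\infty$$

for almost every $p$. Applying this to $q^{(T)}$ gives the lower bound. Applying it to the strategy $Q$ of Theorem 1(a) gives the upper bound for multiples of $T$, and monotonicity covers the other horizons.

(b) Choose relatively open sets $U_j\supseteq E$ with $J(U_j)\le4^{-j}$. The function $h=1+\sum_{j\ge1}2^j\mathbf 1_{U_j}$ has $J$-integral at most $2$. The Bayes mixture $Q$ with prior proportional to $h\,dJ$ thus satisfies

$$Q(x^n)/\kappa(x^n)\ge\tfrac12\big(1+2^jJ(U_j|x^n)\big).$$

For $p\in E$, the Dirichlet posterior $J(\cdot|X^n)$ concentrates at $p$, so $J(U_j|X^n)\to1$ almost surely. By bounded convergence, $\liminf_n(-\Lambda_n(Q,p))\ge(j-1)\log2$ for every $j$. Theorem 1(b) completes the proof. □

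We close this section by showing that, in the binary case, the good behavior of KT is shared by every optimal Bayes mixture, with no regularity assumption on the prior.

**Proposition 1.** *Let $d=1$, and let $b$ be a mixture of i.i.d. distributions whose prior gives positive mass to $(0,1)$. At every $p$ for which $R_n(b,p)=O(\log n)$,*

$$R_n(b^{(T)},p)\le R_n(b,p)+O(1),$$

*with a constant that may depend on $p$, $T$, and the prior.*

*Proof:* Write $r_t=r_t(b,p)$, and let $b(k,t)$ be the posterior mean after $k$ ones in $t$ symbols. Observing a one cannot lower this mean, and observing a zero cannot raise it. For $p\in\{0,1\}$, the risk $r_t$ is therefore nonincreasing, and freezing costs at most $Tr_0$.

Let $0<p<1$ and $0\le j<T$. Write $D(p\|u)=D_-(u)+D_+(u)$, where $D_-$ vanishes for $u\ge p$ and $D_+$ vanishes for $u\le p$. The first part is nonincreasing and the second is nondecreasing. Since $b(k,t+j)\le b(k,t)\le b(k+j,t+j)$,

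$$D(p\|b(k,t))\le D_-(b(k,t+j))+D_+(b(k+j,t+j)).\tag{13}$$

Let $P_t(k)$ be the probability of $k$ ones in $t$ symbols. For $|k-tp|\le t^{2/3}$, both $P_t(k)/P_{t+j}(k)$ and $P_t(k)/P_{t+j}(k+j)$ equal $1+O(t^{-1/3})$. The other values of $k$ have total probability at most $2e^{-2t^{1/3}}$. For them, the left side of (13) is $O(t)$, because the prior charges some interval $[\eta,1-\eta]$ with $\eta>0$. Averaging over $k$,

$$r_t\le(1+O(t^{-1/3}))\,r_{t+j}+O(t^{-2}).$$

Since $R_n(b,p)=O(\log n)$, a dyadic decomposition gives $\sum_{t\ge1}t^{-1/3}r_t<\infty$. Summing the last display over the positive multiples $t$ of $T$ and the $j<T$ with $t+j<n$ proves the claim. □

## IV. Piecewise constant compression: Growing blocks

We now fix a deterministic schedule $\mathbf t$ of update times $0=t_0<t_1<\cdots$, with block lengths $T_i=t_{i+1}-t_i$. The frozen strategy $q^{\mathbf t}$ uses $q_{t_i}$ at steps $t_i,\ldots,t_{i+1}-1$.

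**Theorem 4.** *(a) If $T_i=O(\log t_i)$ as $i\to\infty$, then every strategy with $\sup_{n,p}\Lambda_n(q,p)<\infty$ satisfies $R_n(q^{\mathbf t},p)=(d/2+o(1))\log n$ for almost every $p$.*

*(b) If $\limsup_iT_i/\log t_i=\infty$, then for every $\epsilon>0$ some $\epsilon$-close strategy satisfies*

$$\limsup_{n\to\infty}\frac{R_n(q^{\mathbf t},p)}{\log n}=\infty\quad\text{for every }p\in\Delta.\tag{14}$$

*(c) If $\limsup_iT_i=\infty$, then (14) holds for some strategy with $q(x^n)\ge n^{-o(1)}\kappa(x^n)$ uniformly in $x^n$.*

The strategy in (c) is optimal uniformly in $p$. Thus [1, Theorem 3] extends to no schedule with unbounded blocks.

*Proof:* (a) Fix a step $t$ and a history, and let $\ell_a=\log[\kappa_t(a)/q_t(a)]$. Split it as $\ell_a=\ell_a'+\ell_a''$, where $\ell'_a=\min(\ell_a,1)$. With $\psi(y)=y-1+e^{-y}$, we have

$$D(\kappa_t\|q_t)=\sum_a\kappa_t(a)\psi(\ell_a),\qquad\psi(\ell_a)\ge\ell_a''\ge0,\qquad\psi(\ell_a)\ge(\ell'_a)^2/3.\tag{15}$$

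Define $\eta_t(p)=E_pD(\kappa_t\|q_t)$ and $\zeta_t(p)=E_p\sum_ap_a\ell''_a$. Then

$$r_t(q,p)-r_t(\kappa,p)=\eta_t+\zeta_t-E_p\sum_a\kappa_t(a)\ell''_a+E_p\sum_a(p_a-\kappa_t(a))\ell'_a.$$

By (15), the Cauchy–Schwarz inequality, and (2), for $t\ge1$,

$$|r_t(q,p)-r_t(\kappa,p)|\le\eta_t+\zeta_t+O\big(\sqrt{\eta_t/t}\big).\tag{16}$$

The chain rule gives $\sum_{t<n}\int\eta_t\,dJ=\int\Lambda_n(q,p)\,dJ(p)$, which is bounded in $n$. Since $\kappa_t$ is the posterior mean under $J$, (15) also gives $\int\zeta_t\,dJ\le\int\eta_t\,dJ$. Hence $\sum_t(\eta_t+\zeta_t)<\infty$ for almost every $p$.

Fix such a $p$. For $t_i<n$, the ratios $T_i/\log n$ are uniformly bounded, and each tends to zero as $n\to\infty$. By dominated convergence,

$$\sum_{t_i<n}T_i(\eta_{t_i}+\zeta_{t_i})=o(\log n).$$

Also, $\sum_{0<t_i<n}T_i/t_i=O(\log n)$. A second use of Cauchy–Schwarz gives

$$\sum_{0<t_i<n}T_i\sqrt{\eta_{t_i}/t_i}=o(\log n).$$

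Thus (16) yields $R_n(q^{\mathbf t},p)=R_n(\kappa^{\mathbf t},p)+o(\log n)$. Finally, by (3),

$$|R_n(\kappa^{\mathbf t},p)-R_n(\kappa,p)|=O\Big(1+\sum_{i\ge1}T_i^2/t_i^2\Big)=O(1),$$

which proves (a).

For (b) and (c), let $q$ agree with $\kappa$ except along a subsequence of update times $t=t_{i_j}$, $j\ge1$. At such a time, let $a^*$ be a least likely symbol under $\kappa_t$, and put

$$q_t=(1-\delta_j)\kappa_t+\delta_j\mathbf 1_{a^*},\qquad\delta_j=1-e^{-h_j},$$

with $h_j>0$ to be chosen. Then

$$q(x^n)\ge\kappa(x^n)\exp\Big(-\sum_{j:\,t_{i_j}<n}h_j\Big).\tag{17}$$

We will also use the bound $E_p\|p-\kappa_t\|_1=O(t^{-1/2})$, which holds uniformly in $p$ by (2).

(b) Take $h_j=\epsilon2^{-j}$, so that $q$ is $\epsilon$-close. Since $\|q_t-\kappa_t\|_1\ge\delta_j$, Pinsker's inequality gives $r_t(q,p)\ge\delta_j^2/8$ for all $p$, provided that $t=t_{i_j}$ is large enough. By the hypothesis, we can choose $i_j$ so that, in addition,

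$$L_j=\min(T_{i_j},t)\ge j\delta_j^{-2}\log t.$$

At the horizon $n=t+L_j\le2t$, the last $L_j$ steps alone contribute at least $(j/8)\log t$ to $R_n(q^{\mathbf t},p)$. This proves (14).

(c) Take $h_j=j^{-1}\log t_{i_j}$. Choose $i_j$ so that $\min(T_{i_j},t_{i_j})\ge j^2$, $h_1\ge1$, and $h_{j+1}\ge2h_j$. The sum in (17) is at most twice its last term, and is therefore $o(\log n)$.

At $t=t_{i_j}$, every symbol other than $a^*$ receives probability at most $e^{-h_j}$, while $E_p\,p_{a^*}\le\frac12+O(t^{-1/2})$. Hence, for large $j$ and all $p$,

$$r_t(q,p)\ge h_j/3-\log(d+1)\ge h_j/4.$$

At the horizon $n=t+j^2\le2t$, we obtain $R_n(q^{\mathbf t},p)\ge(j/4)\log t$, which proves (14). □
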